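# Safeguarding by Sizing in Nonconvex Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter proposed three procedures for limiting the Rayleigh quotient of a Hessian approximation in the gradient direction. Only one of them needs no extra evaluations and retains the secant equation: it sizes the matrix just before the BFGS update. His analysis of it assumes convexity. We ask what it accomplishes without that assumption.

Let $f$ be bounded below with Lipschitz gradient, and let each step $p_k$ solve the trust region subproblem on a subspace containing the gradient $g_k$ and the previous step. We prove that $\liminf\|g_k\|\le 4L\limsup\|p_k\|$, where $L$ bounds the Lipschitz constant and the initial curvature estimates. In particular, the iterates cannot converge to a noncritical point. If accepted steps must also predict a decrease of at least $\tau\|p_k\|^{1+\theta}$, with $\tau>0$ and $\theta\ge1$, then a gradient of norm below $\epsilon$ is found in $O(\epsilon^{-2\theta})$ evaluations. No growth condition is placed on the matrices.

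With exact steps and a usual radius rule, but without the added test, every deterministic positive definite secant method fails on some smooth bounded function of two variables. The sized method can even cycle on a quartic polynomial. Finally, with full-space steps and a locally Lipschitz Hessian, convergence to a nondegenerate minimizer is Q-superlinear if $\theta>1$ and the initial curvature estimate is at least the norm of the Hessian there. This threshold cannot be lowered.

**Key words.** Nonconvex optimization, trust region methods, BFGS update, sizing, global convergence, superlinear convergence.

## 1. Introduction.

A trust region algorithm for minimizing $f:\mathbb R^n\to\mathbb R$ chooses its step from $x_k$ by maximizing the *predicted decrease*

$$pred_k(p)=-g_k^Tp-\tfrac12p^TB_kp \tag{1.1}$$

over a ball, where $g_k=\nabla f(x_k)$. Write $p_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We speak of a *positive definite secant method* if every $B_k$ is symmetric positive definite and

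$$B_{k+1}p_k=y_k\quad\text{whenever } y_k^Tp_k>0. \tag{1.2}$$

The general convergence theory restricts the growth of $\|B_k\|$. Powell [17] and Toint [20] allow growth that is roughly linear in $k$, and the complexity bounds of [9] and [11] stay within that range. Carter [3] observed that for positive definite matrices it is enough to control the Rayleigh quotient

$$c(B_k,g_k)=g_k^TB_kg_k/g_k^Tg_k. \tag{1.3}$$

His first two procedures bound (1.3) whenever the gradient is Lipschitz. Each correction costs an evaluation and in general destroys (1.2). His third procedure, which descends from self-scaling [16] and sizing [7], has neither drawback, but he bounded (1.3) for it only when $f$ is convex.

Nonconvexity is a real obstacle for secant methods. With line searches they can fail, as shown by Powell [18], Dai [6], Mascarenhas [14] and, for arbitrary strong Wolfe constants, Diao [8]. Pu and Yu [19] ruled out convergence of the DFP iterates to a noncritical point when line searches are exact. The standard remedies, due to Li and Fukushima [12], [13], alter $y_k$ or discard some pairs with $y_k^Tp_k>0$. They too give up (1.2).

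We ask whether the third procedure is a safeguard at all when $f$ is not convex, and what it does to the rate of convergence. Under the assumptions of Section 2, the answers are as follows.

(a) It does not bound (1.3), and no positive definite secant method can. Every deterministic one fails on some smooth function under a usual radius rule, with (1.3) growing geometrically (Theorem 6). For nonconvex $f$ and this whole class, this settles negatively the uniform and linear bounds that [3] lists as open. For the sized method, compact level sets do not prevent failure (Theorem 7).

(b) It nevertheless prevents stalling. Failure requires infinitely many steps whose length is bounded away from zero (Theorem 4).

(c) One more acceptance test, which needs no evaluations and leaves the update untouched, gives global convergence (Theorem 5). With $\theta=1$ the cost is $O(\epsilon^{-2})$, the best dimension-independent order for Lipschitz gradients [4].

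(d) Q-superlinear convergence is retained if the initial curvature estimate is at least $\|\nabla^2f(x^*)\|$, and can be lost otherwise (Theorems 8 and 9).

We know of no earlier trust region result of type (b) or (c) for a BFGS method that obeys (1.2) without any condition on the resulting matrices. The key is that, along short steps, the predicted decrease per unit length is passed from one iteration to the next without loss. Our starting point is Carter's remark [3, (4.3)–(4.5)] that (1.2) bounds the model curvature along the previous step.

Section 2 fixes notation and states the algorithm. Section 3 proves (b) and (c), Section 4 proves (a), and Section 5 proves (d). Section 6 summarizes the results and their limits.

## 2. Preliminaries.

Norms are Euclidean, $f_k=f(x_k)$, $\hat w=w/\|w\|$, and $c(B,w)=\hat w^TB\hat w$. We assume throughout that no $g_k$ vanishes. The BFGS update is

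$$U(B,p,y)=B-\frac{Bpp^TB}{p^TBp}+\frac{yy^T}{y^Tp}\quad\text{if } y^Tp>0,$$

and $U(B,p,y)=B$ otherwise. It preserves positive definiteness. The following is Procedure 3 of [3], started from a number $c_0>0$ and a positive definite $B_1$.

**Sizing procedure**

1. Set $c_k=\max\{c_{k-1},\,y_k^Tp_k/p_k^Tp_k\}$.
2. Set $\alpha_k=\min\{1,\,c_k/c(B_k,g_{k+1})\}$.
3. Set $B_{k+1}=U(\alpha_kB_k,p_k,y_k)$.

The algorithm has constants $0<\eta_0\le\eta_1<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $\beta\ge1$, $\tau\ge0$ and $\theta\ge1$. At iteration $k$ it uses a subspace $S_k$ that contains $g_k$ and, if $k>1$, also $p_{k-1}$.

**Algorithm** (iteration $k$, current radius $\Delta$)

1. For some $r\in[\Delta/\beta,\beta\Delta]$, let $p$ maximize $pred_k$ over $\{v\in S_k:\|v\|\le r\}$.
2. Let $\rho=(f_k-f(x_k+p))/pred_k(p)$. Call $p$ *acceptable* if
$$\rho\ge\eta_0\quad\text{and}\quad pred_k(p)\ge\tau\|p\|^{1+\theta}. \tag{2.1}$$
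Call $p$ *good* if in addition $\rho\ge\eta_1$.
3. If $p$ is not acceptable, choose a new radius in $[\gamma_1\|p\|/\beta,\ \gamma_2\Delta]$ and return to step 1.
4. Set $p_k=p$ and $x_{k+1}=x_k+p_k$, and compute $B_{k+1}$. Choose the next radius in $[\Delta,\gamma_3\Delta]$ if $p$ is good, and in $[\gamma_1\|p\|/\beta,\ \Delta]$ otherwise.

The case $\tau=0$ is the *standard algorithm*. Taking $\beta>1$ admits hookstep methods, which solve the subproblem exactly for a nearby radius. By *exact steps* we mean $\beta=1$ and $S_k=\mathbb R^n$.

In a positive definite secant method, (1.2) dictates part of the matrix. If $y_k^Tp_k>0$, then

$$B_{k+1}=\frac{y_ky_k^T}{y_k^Tp_k}+C_{k+1},\qquad C_{k+1}\succeq0,\qquad C_{k+1}p_k=0. \tag{2.2}$$

Semidefiniteness follows by taking $M=B_{k+1}$ in the identity

$$v^T\Big(M-\frac{Mpp^TM}{p^TMp}\Big)v=\min_t\,(v-tp)^TM(v-tp), \tag{2.3}$$

which holds for positive definite $M$. Put $C_{k+1}=B_{k+1}$ if $y_k^Tp_k\le0$, and $C_1=B_1$. We call $C_k$ the *free part* of $B_k$. Our global results concern positive definite secant methods for which

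$$\nabla f\text{ is }L\text{-Lipschitz}\quad\text{and}\quad c(C_k,g_k)\le L\text{ for all }k. \tag{2.4}$$

**LEMMA 1.** If $\nabla f$ is $L$-Lipschitz and $L\ge\max\{c_0,c(B_1,g_1)\}$, then the sizing procedure satisfies (2.4).

*Proof.* Every $c_k$ is at most $L$. We have $C_{k+1}\preceq\alpha_kB_k$, by (2.3) if $y_k^Tp_k>0$ and with equality otherwise. Hence $c(C_{k+1},g_{k+1})\le c_k$. □

Define $P_k(R)=\max\{pred_k(v):v\in S_k,\ \|v\|\le R\}$. The next lemma is the usual trust radius argument.

**LEMMA 2.** Let $\nabla f$ be $L$-Lipschitz and the $B_k$ positive definite. Suppose that $\sigma,R>0$ and $P_k(R)\ge\sigma R$ for $k_0\le k\le k_1$. Let $\Delta^0$ be the radius at the start of iteration $k_0$, and put

$$r_*=\min\Big\{R,\ \frac{2(1-\eta_1)\sigma}{L},\ \Big(\frac\sigma\tau\Big)^{1/\theta}\Big\},\qquad \underline\Delta=\min\Big\{\Delta^0,\frac{\gamma_1r_*}{\beta}\Big\},$$

where $\sigma/0=\infty$. During these iterations every trial step satisfies

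$$pred_k(p)\ge\sigma\min\{r,R\}\ge\sigma\min\{\|p\|,R\}. \tag{2.5}$$

Moreover, every trial step of length at most $r_*$ is good, the radius stays at least $\underline\Delta$, and

$$f_k-f_{k+1}\ge\eta_0\sigma\underline\Delta/\beta. \tag{2.6}$$

*Proof.* The function $pred_k$ is concave and vanishes at zero, so $P_k(r)\ge\min\{1,r/R\}P_k(R)$. This gives (2.5). Since $B_k\succ0$,

$$f_k-f(x_k+p)\ge pred_k(p)-\tfrac12L\|p\|^2 .$$

If $\|p\|\le r_*$, then $pred_k(p)\ge\sigma\|p\|\ge\tau\|p\|^{1+\theta}$ and $\rho\ge1-L\|p\|/(2\sigma)\ge\eta_1$.

The radius is therefore reduced only after a trial step longer than $r_*$, and then to no less than $\gamma_1r_*/\beta$. Finally, $r\ge\underline\Delta/\beta$ and $R\ge\underline\Delta/\beta$, so (2.1) and (2.5) give (2.6). □

Since $P_k(1)>0$, the lemma applied to a single iteration also shows that the loop in steps 1–3 is finite.

## 3. Global convergence.

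Nothing bounds the first term of (2.2), because $y_k^Tp_k$ may be arbitrarily small. The gradient direction may then predict almost no decrease. We follow instead the *slope*

$$\sigma_k=pred_k(p_k)/\|p_k\|>0 .$$

If the curvature along $p_k$ is small, then $p_k$ is still almost as steep at $x_{k+1}$ as it was at $x_k$. If it is not small, the gradient direction is usable. The next lemma shows that, for short steps, the second effect fully repays the loss in the first.

**LEMMA 3.** Let a positive definite secant method satisfy (2.4). Let $0<\epsilon\le\|g_{k+1}\|$, $R=\epsilon/(4L)$ and $\lambda=\min\{1,R/\|p_k\|\}$. Then

$$P_{k+1}(R)\ge R\min\{\lambda\sigma_k,\ \epsilon/4\}. \tag{3.1}$$

Similarly, $P_1(R)\ge R\epsilon/4$ if $\epsilon\le\|g_1\|$.

*Proof.* If $y_k^Tp_k\le0$, then $c(B_{k+1},g_{k+1})\le L$. The step $-R\hat g_{k+1}$ then predicts a decrease of at least $R\epsilon-LR^2/2\ge R\epsilon/4$. The same argument applies to $P_1$.

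Now let $\ell=\|p_k\|$ and $a=y_k^Tp_k/\ell^2>0$. Put

$$\zeta=\min\Big\{R,\frac{a\epsilon}{2L^2}\Big\},\qquad t=\lambda(R-\zeta),\qquad v=t\hat p_k-\zeta\hat g_{k+1}.$$

Then $v\in S_{k+1}$ and $\|v\|\le t+\zeta\le R$. Since $-g_k^T\hat p_k\ge\sigma_k$ and $y_k^T\hat p_k=a\ell$,

$$-g_{k+1}^Tv\ge t(\sigma_k-a\ell)+\zeta\epsilon .$$

Also $|y_k^Tv|\le\ell(at+L\zeta)$, so (2.2) and (2.4) give

$$v^TB_{k+1}v\le L\zeta^2+(at+L\zeta)^2/a .$$

Combining these,

$$pred_{k+1}(v)\ge t\sigma_k+\zeta\epsilon-L\zeta\Big(t+\frac\zeta2\Big)-\frac{L^2\zeta^2}{2a}-at\Big(\ell+\frac t2\Big). \tag{3.2}$$

Each of the three subtracted terms is at most $\zeta\epsilon/4$.

(i) The first is at most $L\zeta R=\zeta\epsilon/4$.

(ii) For the second, use $\zeta\le a\epsilon/(2L^2)$.

(iii) The third vanishes if $\zeta=R$. Otherwise $\zeta\epsilon/4=2aR^2$, while $t\ell\le R^2$ and $t\le R$ bound the term by $\frac32aR^2$.

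Therefore $pred_{k+1}(v)\ge(R-\zeta)\lambda\sigma_k+\zeta\epsilon/4$, which implies (3.1). □

Our first theorem applies to the standard algorithm as it stands.

**THEOREM 4.** Let $f$ be bounded below, and let a positive definite secant method satisfy (2.4). Then, for every $\tau\ge0$,

$$\liminf_{k\to\infty}\|g_k\|\le4L\limsup_{k\to\infty}\|p_k\|. \tag{3.3}$$

In particular, if the iterates converge, their limit is a critical point.

*Proof.* If (3.3) fails, there are $\epsilon>0$ and $k_0$ such that $\|g_k\|\ge\epsilon$ and $\|p_k\|\le R=\epsilon/(4L)$ for all $k\ge k_0$. Let $\sigma=\min\{\sigma_{k_0},\epsilon/4\}$.

Suppose that $k\ge k_0$ and $\sigma_k\ge\sigma$. Lemma 3 applies with $\lambda=1$ and gives $P_{k+1}(R)\ge\sigma R$. Since $\|p_{k+1}\|\le R$, inequality (2.5) gives $\sigma_{k+1}\ge\sigma$. By induction, $P_k(R)\ge\sigma R$ for all $k>k_0$. By (2.6), each of these iterations reduces $f$ by a fixed positive amount, which is impossible. □

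Long steps are thus the only danger. The second test in (2.1) removes it, because it forces a long step to have a large slope.

**THEOREM 5.** Under the hypotheses of Theorem 4, let $\tau>0$. Given $\epsilon>0$, put $R=\epsilon/(4L)$ and $\sigma=\min\{\epsilon/4,\tau R^\theta\}$, and define $\underline\Delta$ as in Lemma 2 with $k_0=1$. If $\|g_k\|\ge\epsilon$ for $k=1,\dots,K$, then

$$K\le\frac{\beta\,(f_1-\inf f)}{\eta_0\,\sigma\,\underline\Delta}. \tag{3.4}$$

Hence $\liminf\|g_k\|=0$. As $\epsilon\to0$, an iterate with $\|g_k\|<\epsilon$ is reached after $O(\epsilon^{-2\theta})$ evaluations of $f$ and $\nabla f$, with a constant independent of $n$.

*Proof.* We show that $P_k(R)\ge\sigma R$ for $k\le K$. Lemma 3 gives this for $k=1$. Assume it for some $k<K$, and let $\lambda$ be as in Lemma 3.

If $\|p_k\|\le R$, then $\lambda\sigma_k=\sigma_k\ge\sigma$ by (2.5). If $\|p_k\|>R$, then (2.1) gives

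$$\lambda\sigma_k\ge R\tau\|p_k\|^{\theta-1}\ge\tau R^\theta\ge\sigma .$$

In both cases (3.1) completes the induction. Summing (2.6) yields (3.4).

As $\epsilon\to0$, both $\sigma$ and $\underline\Delta$ are bounded below by positive multiples of $\epsilon^\theta$, so $K=O(\epsilon^{-2\theta})$. If $N$ trial steps are rejected in these iterations, then $\underline\Delta\le\Delta^0\gamma_3^K\gamma_2^N$. Thus $N=O(K+\log(1/\epsilon))$. □

By Lemma 1, both theorems apply to the sizing procedure.

## 4. Counterexamples.

We now show that long steps do cause failure in the standard algorithm. The first result locates the cause in (1.2) itself. It covers BFGS and DFP, with or without scaling before the update, and the limited memory BFGS method.

**THEOREM 6.** Consider the standard algorithm in $\mathbb R^2$ with exact steps, $x_1=0$, $B_1=I$ and initial radius 1. Suppose that for some $\bar\rho\in(0,1]$ a step with $\rho=\bar\rho$ is accepted and leaves the radius unchanged. Take any positive definite secant method in which $B_{k+1}$ is determined by $x_1,\dots,x_{k+1}$ and the restriction of $f$ to the balls of radius $1/4$ about them.

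Then there is a $C^\infty$ function $f$, bounded together with each of its derivatives, for which every step is accepted, $\|p_k\|=1$ and $y_k^Tp_k>0$. Furthermore $\|g_k\|>9$ for $k\ge2$, and $c(B_k,g_k)$ grows at least geometrically.

*Proof.* Let $\chi$ be a smooth function that equals 1 near the origin and is supported in the ball of radius $1/4$. We choose $f_k$ and $g_k$ as the algorithm runs, and set

$$f(x)=\sum_k\chi(x-x_k)\,\big(f_k+g_k^T(x-x_k)\big). \tag{4.1}$$

We shall see that the iterates are more than $1/2$ apart, so later terms do not affect earlier decisions.

Take $f_1=0$ and $g_1=(-1,0)$, so that $p_1=(1,0)$. Given the unit step $p_k$, write $g_k=-G_kp_k+w_k$ with $w_k\perp p_k$. Set $f_{k+1}=f_k-\bar\rho\,pred_k(p_k)$ and

$$g_2=-\tfrac23p_1+(0,10),\qquad g_{k+1}=-\tfrac23G_kp_k-w_k\quad(k\ge2).$$

Let $(\phi,\kappa)=(10,1)$ if $k=1$, and $(\phi,\kappa)=(\|w_k\|,2)$ if $k\ge2$. Assume inductively that $G=G_k>0$ and $\phi>9$. In a suitable orthonormal basis whose first vector is $p_k$,

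$$g_{k+1}=(-\tfrac23G,\ -\phi),\qquad y_k=(\tfrac13G,\ -\kappa\phi).$$

Thus $y_k^Tp_k=G/3>0$. Whatever the method, (1.2) and positive definiteness force

$$B_{k+1}=\begin{pmatrix}G/3&-\kappa\phi\\-\kappa\phi&d\end{pmatrix},\qquad d>3\kappa^2\phi^2/G .$$

The next step $v=(v_1,v_2)$ solves $(B_{k+1}+\mu I)v=(\frac23G,\phi)$ for some $\mu\ge0$. The inverse of this matrix has positive entries, so $v_1,v_2>0$. The first equation gives $(G/3+\mu)v_1>\frac23G$. Since $v_1\le1$, we get $\mu>0$, and hence $\|v\|=1$. The second equation gives

$$v_2<\frac{(1+\kappa)G}{3\kappa^2\phi},\qquad 0<G_{k+1}=\tfrac23Gv_1+\phi v_2<\Big(\frac23+\frac{1+\kappa}{3\kappa^2}\Big)G. \tag{4.2}$$

Therefore $G_2<4/3$, and $G_{k+1}<\frac{11}{12}G_k$ for $k\ge2$. It follows that $\sum_{j\ge2}G_j<16$ and $\sum_{j\ge2}G_j^2<12$. For $j\ge2$ we have $\|g_{j+1}\|^2=\|g_j\|^2-\frac59G_j^2$. Hence $\|w_{k+1}\|^2>100-12>81$, which completes the induction. It also shows that $9<\|g_k\|<11$ for $k\ge2$.

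The angle between $p_k$ and $p_{k+1}$ is acute and has sine $v_2$. By (4.2) these sines sum to less than $\frac1{15}+\frac{16}{36}<\frac23$, so the angles sum to less than $\pi/3$. Every step therefore increases the first coordinate by more than $1/2$, as required.

Since $0<pred_k(p_k)\le G_k$, the values $f_k$ are bounded, and (4.1) has the stated regularity. Finally, $y_k^Tg_{k+1}=2\phi^2-\frac29G_k^2>161$ for $k\ge2$. So (2.2) gives $c(B_{k+1},g_{k+1})>600/G_k$. □

Applied to the sizing procedure with $c_0=1$, this shows that (3.3) is sharp up to the constant 4. The iterates above are unbounded. For the sizing procedure they need not be.

**THEOREM 7.** Let $f(u,v)=uv(7-3u^2)/4$ on the disk $u^2+v^2\le4$. Elsewhere $f$ is arbitrary, so it may have compact level sets and a Lipschitz gradient. Use the standard algorithm with exact steps, initial radius 2, and the sizing procedure with any $c_0>0$. Suppose that steps with $0.4\le\rho\le0.7$ are accepted and leave the radius unchanged.

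Then there are $x_1$ and a positive definite $B_1$ for which every step is accepted, all iterates lie in the disk, and $\|g_k\|\ge1/2$ for all $k$.

*Proof.* We seek iterates $x_k=(-1)^{k+1}(u_k,v_k)$ with $u_k$ near 1, $v_k>0$ small, and

$$z_k=v_k/v_{k-1}\in J=[0.72,\,0.78].$$

For a small $v_0>0$ and a parameter $z_1\in J$, take $u_0=u_1=1$, $v_1=z_1v_0$ and $B_1=U(c_0I,p_0,y_0)$. The point $x_0$ serves only to define $B_1$.

(i) *One step.* Since $f$ is even on the disk, we may assume that $k$ is odd. Write $\delta=v_{k-1}$ and $z=z_k\in J$. Below, $o(1)$ denotes terms that tend to zero with $\delta+|u_{k-1}-1|+|u_k-1|$, uniformly in $z$. Direct calculation gives

$$p_{k-1}=\big(2+o(1),\ \delta(1+z)\big),\qquad g_k=\big(\delta(-\tfrac z2+o(1)),\ 1+o(1)\big),$$

$$y_{k-1}=\big(\delta(-\tfrac{1+z}2+o(1)),\ 2+o(1)\big),\qquad y_{k-1}^Tp_{k-1}=\delta(1+z+o(1))>0 .$$

The measured curvatures are $O(v_0)$, so the curvature estimate stays equal to $c_0$. The free part is $C_k=sww^T$, where $w=(O(\delta),1+o(1))$ is a unit normal to $p_{k-1}$. From $c(C_k,g_k)\le c_0$ we get $s\le2c_0$.

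Substitute $p=(\xi,\delta\omega)$. The constraint becomes $\xi^2+\delta^2\omega^2\le4$, and $p^TC_kp=O(\delta^2)(\xi^2+\omega^2)$. Hence the coefficients of the quadratic $-pred_k(p)/\delta$ differ by $o(1)$ from those of

$$m(\xi,\omega)=-\frac{z\xi}2+\omega+\frac{\big(2\omega-(1+z)\xi/2\big)^2}{2(1+z)} .$$

For fixed $\xi$, the minimum of $m$ is $(1-z)\xi/4-(1+z)/8$, attained at $\omega=(1+z)(\xi-1)/4$. On the strip $|\xi|\le2$, the unique minimizer is therefore $(-2,-\frac34(1+z))$. The value there is $-(5-3z)/8$, and the gradient there is not zero.

The minimizers of the perturbed problems are bounded, because $|\xi|\le2$ and the objectives are uniformly coercive in $\omega$. Every point of the strip is a limit of feasible points. So any limit of these minimizers minimizes $m$ on the strip, and by compactness of $J$ the convergence is uniform in $z$. The model gradient at the step is then nonzero, so the step lies on the boundary.

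We conclude that $v_{k+1}=\delta((3-z)/4+o(1))$ and

$$z_{k+1}=\frac{3-z}{4z}+o(1),\qquad \rho=\frac{2(5z-3)}{5-3z}+o(1). \tag{4.3}$$

Since $u_{k+1}=\sqrt{4-\delta^2\omega^2}-u_k$ and $|\omega|<2$, we also have

$$|u_{k+1}-1|\le|u_k-1|+2\delta^2. \tag{4.4}$$

(ii) *Choice of $z_1$.* As long as the $z_j$ stay in $J$, we have $v_j\le0.78^jv_0$, and (4.4) gives $|u_j-1|\le6v_0^2$. Thus all the $o(1)$ terms can be made uniformly small by the choice of $v_0$.

On $J$ the leading term of $\rho$ lies in $[0.42,0.68]$, so each step is accepted and the radius remains 2. The leading term of $z_{k+1}$ exceeds $0.79$ at $z=0.72$ and is below $0.712$ at $z=0.78$.

Suppose that $I_k$ is a closed interval of parameters on which $z_1,\dots,z_k\in J$ and $z_k$ attains both endpoints of $J$. This holds for $I_1=J$. The matrices and steps depend continuously on the parameter. So $z_{k+1}$ is continuous on $I_k$, and it takes values on both sides of $J$. Hence it maps some closed subinterval $I_{k+1}$ onto $J$. Any $z_1\in\bigcap_kI_k$ gives the required iterates. □

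## 5. Rate of convergence.

On a convex quadratic, no curvature measured by the sizing procedure exceeds the norm of the Hessian. The procedure may therefore shrink an accurate matrix again and again. The next two theorems give the exact threshold on $c_0$ that guarantees this is harmless.

**THEOREM 8.** Let $f$ be bounded below with Lipschitz gradient, and use the sizing procedure with $S_k=\mathbb R^n$. Suppose that $x_k\to x^*$, that $\nabla^2f$ is Lipschitz near $x^*$, and that $A=\nabla^2f(x^*)$ is positive definite. Assume that $\theta>1$ or $2\tau<\lambda_{\min}(A)$. If

$$c_0\ge\|A\|, \tag{5.1}$$

then $p_k=-B_k^{-1}g_k$ for all large $k$, and the convergence is Q-superlinear.

*Proof.* By Theorem 4, $\nabla f(x^*)=0$. Let $e_k=x_k-x^*$, take $L$ as in Lemma 1, and consider only large $k$. Then $y_k=H_kp_k$, where the averaged Hessian $H_k$ is positive definite. Every trial step has the form $-(B_k+\mu I)^{-1}g_k$ with $\mu\ge0$. Let $\mu_k$ be the multiplier of the accepted step.

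(i) *Linear convergence.* Since $\|y_k\|^2\le L\,y_k^Tp_k$, relations (2.2) and (2.4) give $c(B_k,g_k)\le2L$, as in [3, Theorem 6]. So Lemma 2 applies to iteration $k$ with $R=\|g_k\|/(2L)$ and $\sigma=\|g_k\|/2$. It shows that trial steps shorter than a fixed multiple of $\|g_k\|$ are good. A reduction at iteration $j$ therefore leaves the radius at least a fixed multiple of $\|g_j\|$.

The differences $f_k-f(x^*)$ decrease and are comparable to $\|g_k\|^2$, so $\|g_k\|=O(\|g_j\|)$ uniformly for $k\ge j$. Hence every radius at iteration $k$ is at least a fixed multiple of $\|g_k\|$. By (2.5), $f_k-f(x^*)$ decreases geometrically. Also $\mu_k$ is bounded, since $\mu_k\|p_k\|\le\|g_k\|$, and $\|p_k\|=r$ when $\mu_k>0$.

(ii) *The total sizing is finite.* By (i) there are summable $\epsilon_k\ge0$ with

$$(1+\epsilon_k)^{-1}A\preceq H_k\preceq(1+\epsilon_k)A .$$

Let $\Lambda_k$ be the least number such that $\Lambda_k\ge1$ and $B_k\preceq\Lambda_kA$. Then $\alpha_k\Lambda_k\ge1$. This is clear if $\alpha_k=1$. Otherwise it follows from

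$$\|A\|\le c_k=c(\alpha_kB_k,g_{k+1})\le\alpha_k\Lambda_k\|A\| .$$

By (2.3), if $M\preceq\Lambda H$ with $\Lambda\ge1$, then $U(M,p,Hp)\preceq\Lambda H$; this property goes back to Fletcher [10]. Consequently

$$1\le\Lambda_{k+1}\le(1+\epsilon_k)^2\alpha_k\Lambda_k ,$$

and so $\sum\ln(1/\alpha_k)<\infty$. (Summability conditions on scaling factors appear in Al-Baali [1].)

(iii) *Accuracy along accepted steps.* We use the function $\psi(B)=\operatorname{tr}B-\ln\det B$ of Byrd and Nocedal [2], in coordinates where $A=I$. With $q_k=c(\alpha_kB_k,p_k)$, the trace and determinant formulas for the update give

$$\psi(B_{k+1})\le\psi(B_k)+n\ln\frac1{\alpha_k}+2\epsilon_k-(q_k-1-\ln q_k)-\frac{\|(\alpha_kB_k-q_kI)\hat p_k\|^2}{q_k}.$$

Since $\psi\ge n$, the values $\psi(B_k)$ are bounded and the two subtracted terms tend to zero. Returning to the original coordinates, $B_k$ and $B_k^{-1}$ are bounded, and

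$$(B_k-A)\hat p_k\to0,\qquad B_{k+1}-B_k\to0. \tag{5.2}$$

The second limit follows from the first and the update formula. From $(B_k+\mu_kI)p_k=-g_k$ we then obtain

$$e_{k+1}=\mu_k(A+\mu_kI)^{-1}e_k+o(\|e_k\|). \tag{5.3}$$

(iv) *The constraint becomes inactive.* All trial steps tend to zero. They satisfy $pred_k(p)\ge\frac12p^TB_kp$, and the actual decrease differs from the predicted one by $\frac12p^T(B_k-A)p+o(\|p\|^2)$. By the assumption on $\theta$ and $\tau$, it follows that for large $k$

$$p\text{ is good whenever }\|(B_k-A)\hat p\|\text{ is below a fixed positive constant.} \tag{5.4}$$

In particular, accepted steps are eventually good.

Any infinite set of indices contains a subsequence along which $B_k\to B$, $\hat e_k\to z_0$, and $\mu_{k+j}\to\nu_j$ for each $j\ge0$. By (5.2) and (5.3), $e_{k+j}/\|e_k\|\to z_j$, where

$$z_{j+1}=\nu_j(A+\nu_jI)^{-1}z_j,\qquad(B-A)(z_{j+1}-z_j)=0 .$$

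The $\nu_j$ are bounded, so $z_j\to0$. Therefore

$$(B-A)z_j=0\quad\text{for all } j. \tag{5.5}$$

Along the subsequence, $B_k^{-1}g_k/\|e_k\|\to B^{-1}Az_0=z_0$. As the set of indices was arbitrary, (5.4) shows that for large $k$ the step $-B_k^{-1}g_k$ is good whenever it is tried.

Suppose that $\liminf\mu_k>0$. Then the accepted steps lie on the boundary, so the radii tend to zero. Infinitely many iterations must contain a trial step that is not good. Take the subsequence among these.

All $\nu_j$ are then positive, and $z_j=(I+A/\nu_j)z_{j+1}$. So $z_0,\dots,z_{n-1}$ span the Krylov space $V$ of $A$ generated by $z_{n-1}$. This space is invariant under $A$, and $B=A$ on it by (5.5). The directions of the vectors $(B_k+\mu I)^{-1}g_k$, $\mu\ge0$, therefore accumulate only in $V$. By (5.4) all trial steps along the subsequence are eventually good, a contradiction.

Hence $\liminf\mu_k=0$. If $k$ is large and $\mu_k$ is small enough, (5.3) gives $\|B_{k+1}^{-1}g_{k+1}\|<\|p_k\|/\beta^2$. Since $p_k$ is good, the next radius is at least $\|p_k\|/\beta$. The step $-B_{k+1}^{-1}g_{k+1}$ is thus tried and accepted, so $\mu_{k+1}=0$. By induction $\mu_k=0$ for all large $k$, and (5.3) finishes the proof. □

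Nocedal and Yuan [15] showed that self-scaling along the step can interfere with superlinear convergence. Sizing along the gradient can do so as soon as (5.1) fails.

**THEOREM 9.** For every $c_0\in(0,1)$ there are a strictly convex quadratic on $\mathbb R^4$ whose Hessian has norm 1, and initial data, for which the standard algorithm with exact steps and the sizing procedure converges, but not Q-superlinearly.

*Proof.* Let $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,1,a,a)$, and put

$$\varepsilon=\Big(\frac{1-a}{1+a}\Big)^2,\qquad\bar h=\frac1{1-2\varepsilon}.$$

Choose $a\in(c_0,1)$ so close to 1 that $1<\bar h\le2-\eta_1$. Write $\tilde x=A^{1/2}x$, $\tilde B=A^{-1/2}BA^{-1/2}$ and $V=\{(w,w):w\in\mathbb R^2\}$. We maintain the following properties, choosing the initial data to satisfy them.

- On $V^\perp$, $\tilde B_k$ equals $b_kI$ with $0<b_k\le1$.
- On $V$, $\tilde B_k$ has orthonormal eigenvectors $u_k,v_k$ with eigenvalues $1$ and $1/h_k$, where $1<h_k\le\bar h$.
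- $\tilde x_k\in V$, and $t_k=|v_k^T\tilde x_k/u_k^T\tilde x_k|$ is finite and positive.

The step $-B_k^{-1}g_k$ gives $\tilde x_{k+1}=(1-h_k)(v_k^T\tilde x_k)v_k$, so

$$Q_k:=\frac{\|\tilde x_{k+1}\|}{\|\tilde x_k\|}=\frac{(h_k-1)t_k}{\sqrt{1+t_k^2}}\le\bar h-1<1 .$$

Its ratio satisfies $\rho\ge(1-(\bar h-1)^2)/\bar h=2-\bar h\ge\eta_1$. With a large initial radius, these steps are therefore always taken.

Since $\tilde p_k\in V$, we have $c_k=2a/(1+a)=\frac{1+a}2(1-\varepsilon)$. From $A(w,w)=\frac{1+a}2(w,w)+\frac{1-a}2(w,-w)$ we get $c(B_k,g_{k+1})=\frac{1+a}2(1/h_k+\varepsilon b_k)$. Thus

$$\frac1{\alpha_k}=\max\Big\{1,\ \frac{1/h_k+\varepsilon b_k}{1-\varepsilon}\Big\}.$$

Let $u_{k+1}$ be the unit vector along $\tilde p_k$, and let $\Pi=I-u_{k+1}u_{k+1}^T$. The inverse form of the update is

$$\tilde B_{k+1}^{-1}=\alpha_k^{-1}\Pi\tilde B_k^{-1}\Pi+u_{k+1}u_{k+1}^T .$$

It yields

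$$b_{k+1}=\alpha_kb_k,\qquad t_{k+1}=\frac1{h_kt_k},\qquad h_{k+1}=\frac1{\alpha_k}\Big(1+\frac{(h_k-1)t_{k+1}^2}{1+t_{k+1}^2}\Big).$$

Hence $1<h_{k+1}\le\max\{h_k,(1+\varepsilon\bar h)/(1-\varepsilon)\}=\bar h$, and the properties persist.

Moreover $h_kh_{k+1}\ge1/(1-\varepsilon)$, so $h_k-1\ge\varepsilon/2$ for at least one of any two consecutive indices. Take such a $k$. If $t_k\ge1/h_k>1/2$, then $Q_k\ge\varepsilon/6$. Otherwise $t_{k+1}>1$ and $h_{k+1}-1\ge\varepsilon/4$, so $Q_{k+1}\ge\varepsilon/6$. Thus $\limsup Q_k>0$. □

## 6. Concluding remarks.

**6.1. Summary.** The secant equation dictates one part of a positive definite Hessian approximation and leaves another part free. Without convexity the dictated part cannot be controlled, and it defeats the standard algorithm whatever deterministic update is used. Sizing bounds the free part in the gradient direction. That bound prevents the slope from decaying along short steps, and a test on the predicted decrease takes care of long ones.

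The result is a BFGS trust region method that uses every pair of positive curvature unaltered, needs no extra evaluations, and finds small gradients of any function that is bounded below and has a Lipschitz gradient. Under the local hypotheses of Theorem 8, including (5.1), it is also Q-superlinear.

**6.2. Extensions.** Theorems 4 and 5 use only (1.2), positive definiteness and (2.4). They therefore hold for other methods with a bounded free part, such as the memoryless update $U(sI,p_k,y_k)$ with bounded $s>0$.

Several questions remain. The induction in Section 3 tolerates no constant-factor loss in the predicted decrease, so it does not cover dogleg or Cauchy steps. Theorem 5 gives $\liminf\|g_k\|=0$, and we have not shown that the full limit is zero. The examples use specially chosen data and say nothing about how often failure occurs in practice. We have made no numerical tests.
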